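# Constrained Data-Based Moving Horizon Estimation of Fully Measured Linear Systems: A Sharp Threshold Between Stability and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the stability conditions for the data-based moving horizon estimation (MHE) scheme of Wolff, Lopez and Müller can be relaxed. We consider linear systems without process noise whose entire state is measured in noise, and we use identity weighting matrices and a prior weight $\rho$. For $\rho<2+2\sqrt2$, the scheme is robustly globally exponentially stable (RGES) for every controllable system, every horizon $L\ge2$ and every closed convex constraint set. For every rational $\rho>2+2\sqrt2$ and every $L\ge2$, RGES is undecidable, already for nonnegativity or unit box constraints and in state dimension $14L+486$. In this regime, no computable function of the system bounds the noise gain of the stable instances. An example illustrates both sides of the threshold.

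## I. INTRODUCTION

A main reason for using moving horizon estimation (MHE) on a linear system is that it can exploit known bounds on the state, such as nonnegativity of concentrations [1]. With convex constraints and a quadratic cost, each estimate is obtained from a convex program. Whether the resulting sequence of estimates is stable depends on the horizon and on the weight of the prior.

Wolff, Lopez and Müller [2] formulated such an estimator directly in terms of recorded data, using the fundamental lemma of Willems et al. [3]. Following the model-based analysis in [4], [5], they proved robust global exponential stability (RGES) for a sufficiently long horizon and a sufficiently small prior weight. They also pointed out that their analysis is conservative. Later work obtained better bounds through discounting and Lyapunov functions [6], [7], admitted noisy offline data [8], and derived sample complexity bounds [9]. These results all provide sufficient conditions. Since the scheme of [2] has only linear dynamics and a convex cost, one may hope for an exact test, from which the shortest horizon and the largest prior weight could be computed.

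Exact tests do not exist for some other classes of systems. Blondel et al. [10], [11] deduced from a theorem of Hooper [12] that stability of piecewise affine and of saturated linear systems is undecidable. The work closest to ours is by Löfberg [13], who proved the same for linear model predictive control by realizing saturated systems as closed loops. These results concern autonomous systems. An estimation error is not autonomous: the true trajectory decides which constraints become active, and RGES must hold for all true trajectories. These form a convex set, so they cannot simply be restricted to the runs of a machine. We know of no published undecidability result for MHE.

This paper makes two contributions, both for systems without process noise, with the full state measured in noise and with identity weighting matrices.

First, we locate a sharp threshold. Below the prior weight $2+2\sqrt2$, the scheme of [2] is RGES for all horizons $L\ge 2$ and all closed convex constraint sets. At every rational weight above it, RGES is undecidable for each fixed horizon $L\ge2$. This holds in a dimension that depends only on $L$, with the nonnegative orthant or the unit box as constraint set. No algorithm can even separate systems on which every tuning gives finite-time convergence without noise from systems on which the given tuning fails.

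Second, we derive limits on the guarantees that any future analysis can compute. On the family that we construct, the horizon obtained in [2] is within one step of the best guarantee that an algorithm can give, although many members are stable for every horizon. The noise gain of the stable members has no computable bound. The threshold result also extends to discounted costs.

Section II recalls the scheme and Hooper's theorem. Section III contains the results and their proofs. An example follows in Section IV, and Section V concludes.

## II. PRELIMINARIES AND SETUP

We write $\mathbb I_{[a,b]}$ for the integers in $[a,b]$, $|x|$ for the Euclidean norm, $|x|_\infty$ for the maximum norm, and $|x|_P^2=x^\top Px$. Further, $a\oplus b=\max\{a,b\}$ and $\|v\|_{[a,b]}=\max_{t\in\mathbb I_{[a,b]}}|v(t)|$. The vector of ones is $\mathbf 1$, and vector inequalities are componentwise. The Hankel matrix of depth $L$ is $H_L(\cdot)$. An input with $m$ components is persistently exciting of order $L$ if this matrix has rank $mL$.

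Consider the system

$$x(t+1)=Ax(t)+Bu(t),\qquad \tilde y(t)=Cx(t)+Du(t)+v(t),\tag{1}$$

with $x(t)\in\mathbb R^n$, a controllable pair $(A,B)$, a known input $u$ and unknown noise $v$. A noise-free offline record $(u^d,y^d,x^d)$ is available, and its input is persistently exciting of order $L+n$. A closed convex set $\mathcal X$ is known to contain the state. We call a trajectory *admissible* if $x(t)\in\mathcal X$ for all $t\ge0$.

Let $L\geq2$, $M=L-1$ and $M_t=\min\{t,M\}$. The prior is $\tilde x(t)=\hat x_0$ for $t\le M$, and $\tilde x(t)=\hat x(t-M)$ for $t>M$. At time $t$, the scheme minimizes

$$\rho\,|\bar x(t-M_t)-\tilde x(t)|_P^2+\sum_{j=0}^{M_t}\omega_j|\sigma(t-j)|_R^2\tag{2a}$$

over $\alpha,\bar x,\sigma$, subject to

$$\begin{bmatrix}H_{M_t+1}(u^d)\\H_{M_t+1}(y^d)\\H_{M_t+1}(x^d)\end{bmatrix}\alpha=\begin{bmatrix}u_{[t-M_t,t]}\\(\tilde y-\sigma)_{[t-M_t,t]}\\\bar x_{[t-M_t,t]}\end{bmatrix},\qquad \bar x(k)\in\mathcal X\ \text{ for } k\in\mathbb I_{[t-M_t,t]}.\tag{2b}$$

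The estimate $\hat x(t)$ is the optimal $\bar x(t)$. Here $\rho>0$ and $P,R\succ0$. The scheme of [2] has $\omega_j=1$ for all $j$. We allow any $\omega_j\ge0$ in order to include discounting.

By the fundamental lemma [3], applied with the output $(y,x)$, the equation in (2b) has a solution $\alpha$ if and only if $(u,\bar x,\tilde y-\sigma)$ is a noise-free trajectory of (1) on the window. Hence the estimates do not depend on the particular record. We write $e(t)=\hat x(t)-x(t)$ and $e_0=\hat x_0-x(0)$.

**Definition 1** ([2, Def. 3]). The scheme is *RGES* if there are $c_1,c_2\ge1$ and $\lambda_1,\lambda_2\in(0,1)$ such that

$$|e(t)|\le c_1\lambda_1^t|e_0|\oplus\max_{\tau\in\mathbb I_{[0,t]}}c_2\lambda_2^\tau|v(t-\tau)|\tag{3}$$

for all admissible trajectories, all $\hat x_0$, all $v$ and all $t\ge0$.

A Turing machine is given by finitely many rules $(q,a,q',a',o)$, at most one for each pair $(q,a)$. In state $q$ and scanning the symbol $a$, it writes $a'$, enters state $q'$, and moves right if $o=0$ and left if $o=1$. It halts when no rule applies. A *run* may start in any state and with any content of the two-sided infinite tape. The machine is *immortal* if it has an infinite run, and *mortal* otherwise.

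**Theorem 1** (Hooper [12], see also [11]). No algorithm decides whether a given Turing machine is mortal.

## III. LIMITS OF ROBUST DATA-BASED MHE

We work in the following special case. Negative results for it are also negative results for the general setting of [2].

**Assumption 1.** $C=P=R=I_n$ and $D=0$.

Consider the window $\mathbb I_{[t,t+M]}$ and put $z=\bar x(t)-x(t)$. Problem (2) becomes

$$\begin{aligned}\min_z\quad &J(z)=\rho|z-d|^2+\sum_{k=0}^M\omega_{M-k}|A^kz-v(t+k)|^2\\ \text{s.t.}\quad&x(t+k)+A^kz\in\mathcal X,\qquad k\in\mathbb I_{[0,M]}.\end{aligned}\tag{4}$$

The prior error is $d=e(t)$ for $t\ge1$ and $d=e_0$ for $t=0$. The unique minimizer $z$ gives $e(t+M)=A^Mz$. For $v=0$, let $\Phi_t^S(d)$ denote the error after the $S$ consecutive windows that start at $t,t+M,\dots,t+(S-1)M$, beginning with the prior error $d$.

We call the scheme *deadbeat* if there is an $S$ such that $\Phi^S_t(d)=0$ for all admissible trajectories, all $t$ and all $d$. The next lemma shows that it suffices to study the noise-free case.

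**Lemma 1.** Let Assumption 1 hold. Suppose there are $S\ge1$ and $\vartheta\in[0,1)$ such that $|\Phi_t^S(d)|\le\vartheta|d|$ for all admissible trajectories, all $t$ and all $d$. Then the scheme is RGES.

**Proof:** Let $H=\rho I+\sum_{k=0}^M\omega_{M-k}(A^k)^\top A^k$. The minimizer of (4) is the projection, in the norm $|\cdot|_H$, of a linear function of $(d,v)$ onto the feasible set. This set is closed and convex, contains $0$, and does not depend on $(d,v)$. The minimizer therefore vanishes at $(d,v)=0$ and is Lipschitz in $(d,v)$, with a constant that does not depend on the trajectory. The same is true for the shorter initial windows.

Comparing noisy and noise-free windows, we obtain a constant $K$ such that

$$\begin{aligned}|e(t)|&\le K(|e_0|+\|v\|_{[0,t]}),&&t\le SM,\\|e(t)|&\le\vartheta|e(t-SM)|+K\|v\|_{[t-SM,t]},&&t>SM.\end{aligned}$$

Choose $\lambda\in(0,1)$ with $\lambda^{SM}>\vartheta$, and let $V(t)$ be the right-hand side of (3) with $c_1=c_2=1$ and $\lambda_1=\lambda_2=\lambda$. For $t>SM$, both $V(t-SM)$ and $\|v\|_{[t-SM,t]}$ are at most $\lambda^{-SM}V(t)$. For $t\le SM$, the same bound holds for $|e_0|$ and $\|v\|_{[0,t]}$. Induction gives $|e(t)|\le 2K(\lambda^{SM}-\vartheta)^{-1}V(t)$. ∎

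The stable side of the threshold follows from a short contraction argument, in the spirit of the conditions on the prior weight in [14].

**Theorem 2** *(RGES below the threshold).* Let Assumption 1 hold and $L\ge2$. If

$$\rho^2<4\omega_0(\rho+\omega_{L-1}),\tag{5}$$

then the scheme is RGES for every controllable $(A,B)$ and every closed convex $\mathcal X$.

**Proof:** Let $v=0$. Since $0$ is feasible in (4), the minimizer satisfies $\nabla J(z)^\top z\le0$, that is, $z^\top Hz\le\rho\,d^\top z$. Keeping only the terms $k=0$ and $k=M$ of the sum in $H$ yields

$$\omega_0|A^Mz|^2\le\rho|d||z|-(\rho+\omega_M)|z|^2\le\frac{\rho^2|d|^2}{4(\rho+\omega_M)}.$$

By (5), Lemma 1 applies with $S=1$. ∎

For $\omega_j=1$, condition (5) reads $\rho<2+2\sqrt2$.

For the other side of the threshold, we need a form of Theorem 1 whose dimension does not grow with the machine. The proof combines the usual encoding of a tape by two real numbers [15] with Gödel's pairwise coprime moduli.

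**Lemma 2.** From a Turing machine one can compute eight rational affine maps

$$\varphi_i(\zeta,\zeta')=F_i\zeta+G_i\zeta'+f_i\in\mathbb R^{13},\qquad\zeta,\zeta'\in\mathbb R^{10},$$

with coefficients in $[-1,1]$ and the following property. Call a sequence $\zeta_0,\zeta_1,\dots$ in $[0,1]^{10}$ a *path* if each consecutive pair satisfies $\varphi_i(\zeta_k,\zeta_{k+1})=0$ for some $i$. Then an infinite path exists if and only if the machine is immortal. Moreover, a run of $\tau$ steps yields a path of at least $\tau$ steps.

**Proof:** Adding states and symbols without rules does not affect mortality. We may thus assume that both sets equal $\mathbb I_{[0,Q-1]}$ with $Q\ge2$. Put $W=2Q^4$ and

$$\mathsf m(q,a,q',a',o)=1+W!\,\big(1+o+2(q+Qa+Q^2q'+Q^3a')\big).$$

On tuples in $\mathbb I_{[0,Q-1]}^4\times\{0,1\}$, the outer bracket takes distinct values in $\mathbb I_{[1,W]}$. A common prime factor of two different values of $\mathsf m$ would divide their difference, hence $W!$, which is impossible. These values are therefore pairwise coprime, and they exceed one. Let $\Pi$ be the product of $\mathsf m$ over all rules. A tuple is then a rule if and only if its value of $\mathsf m$ divides $\Pi$.

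We use ten real registers,

$$f,\,l,\,r,\,j_4\in[0,1],\qquad q,\,a,\,j_1,\,j_2,\,j_3\in[0,Q-1],\qquad Z\in[0,\Pi],$$

and the following eight transitions. Registers that are not mentioned keep their values.

| $i$ | condition | update |
|---|---|---|
| 1–4 | $f=0$ | $j_i^+=j_i+1$ |
| 5 | $f=0$ | $f^+=1$, $Z^+=\Pi$ |
| 6 | $f=1$ | $Z^+=Z-\mathsf m(q,a,j_1,j_2,j_4)$ |
| 7 | $f=1$, $Z=0$, $j_4=0$ | $f^+=0$, $q^+=j_1$, $a^+=j_3$, $j_1^+=\dots=j_4^+=0$, $l^+=(2j_2+l)/(2Q)$, $r^+=2Qr-2j_3$ |
| 8 | $f=1$, $Z=0$, $j_4=1$ | as in 7, with $l$ and $r$ exchanged |

Each transition consists of at most 13 affine equations. Rescaling the registers to $[0,1]$, normalizing the equations and padding with zeros gives the maps $\varphi_i$.

Given a run, let $q$ be the state and $a$ the scanned symbol. Encode the tape halves to the left and right of the head by $l$ and $r$, each in the form $\sum_{k\ge1}2a_k(2Q)^{-k}$. One machine step is reproduced as follows. Transitions 1–4 set $(j_1,j_2,j_4)=(q',a',o)$ and set $j_3$ to the next scanned symbol. Transitions 5 and 6 then bring $Z$ from $\Pi$ to $0$, and transition 7 or 8 completes the step.

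Conversely, consider an infinite path. The registers are bounded and $\mathsf m\ge1$, so transitions 1–4 and transition 6 cannot be repeated indefinitely. Thus 7 or 8 occurs infinitely often. After the first occurrence, the $j_i$ are integers, and after the second so are $q$ and $a$. From then on, $Z$ can pass from $\Pi$ to $0$ only if $(q,a,j_1,j_2,j_4)$ is a rule.

It remains to recover a tape. Assign a digit sequence to each $r\in[0,1]$ as follows. If $2Qr\in[2j,2j+1]$ for some $j\in\mathbb I_{[0,Q-1]}$, which is then unique, the sequence is $j$ followed by the digits of $2Qr-2j$. Otherwise it is the zero sequence. Transition 7 prepends $j_2$ to the digits of $l$ and removes the first digit of $r$, which must equal $j_3$. Transition 8 does the reverse. So $q$, $a$ and the two digit sequences form an infinite run. ∎

We can now state the main result.

**Theorem 3** *(Construction above the threshold).* Let Assumption 1 hold. Fix $h\ge1$ and rational weights $\rho>0$ and $\omega_0,\dots,\omega_h\ge0$ with

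$$\rho^2>4\omega_0(\rho+\omega_h).\tag{6}$$

Let $\mathcal X=[0,\infty)^n$ or $\mathcal X=[0,1]^n$, where $n=14h+500$. There is a rational $\kappa\in(1,2)$ such that the following holds. From any Turing machine one can compute a controllable rational pair $(A,B)$ of order $n$ with $A^{h+2}=0$, and for every $L$ a rational offline record with states in the interior of $\mathcal X$, with these properties.

1. If the machine is mortal, the scheme is deadbeat and RGES for every $L\ge2$ and for every choice of weights, not only the given ones.
2. If the machine has a run of $\tau\ge1$ steps, then, for $L=h+1$ and the given weights, (3) requires $c_1\ge\kappa^\tau$ and $c_2\ge\omega_h\kappa^\tau/\rho$.
3. If the machine is immortal, the scheme with $L=h+1$ and the given weights is not RGES. For $\mathcal X=[0,\infty)^n$, the error is unbounded along an admissible trajectory without noise.

**Proof:** The idea is to let the input propose a path and declare by how much each step violates each equation of Lemma 2. An estimation error travels down a delay line and disappears at its end, unless an active constraint copies it back to the start. This can happen only when a declared violation is below a tolerance. The tolerance is forced to shrink relative to the scale of the path.

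*Step 1: The system.* Define

$$\bar\rho=\rho+\omega_h,\qquad\theta=\frac{4\omega_0\bar\rho}{\rho^2},\qquad\gamma=\frac{2\bar\rho}{\rho},\qquad\Theta=\rho+\sum_{j=1}^h\omega_j+2\omega_{h-1}.$$

By (6), $\theta<1$. Choose a rational $\varepsilon\in(0,1]$ with $\varepsilon^2\Theta<(1-\theta)\bar\rho$, and put

$$\kappa=\frac{\gamma\rho}{\bar\rho+\omega_0\gamma^2+\varepsilon^2\Theta}=\frac{2}{1+\theta+\varepsilon^2\Theta/\bar\rho}\in(1,2).\tag{7}$$

We write vectors in $\mathbb R^{13}$ as $\pi=(s,\xi,w,\mu)$, with $\xi\in\mathbb R^{10}$. The scalar $s$ is a scale, $\xi/s$ is a point of the path, $w$ is the tolerance, and $\mu$ bounds the declared violations. For two such vectors, let

$$\psi_i(\pi,\pi')=\begin{bmatrix}s'-5s\\F_i\xi+\tfrac15G_i\xi'+f_is\end{bmatrix}\in\mathbb R^{14},\qquad\Delta_i(\pi,\pi')=|\psi_i(\pi,\pi')|_\infty.$$

The state consists of $b_0,\dots,b_h\in\mathbb R$, $\pi_1,\dots,\pi_h\in\mathbb R^{13}$, $p,c\in\mathbb R^{245}$ and $g_0,\dots,g_8\in\mathbb R$. Its dimension is $14h+500$. The input consists of $u_b\in\mathbb R$, $u_\pi\in\mathbb R^{13}$, $\delta\in\mathbb R^8$ and $u_p\in\mathbb R^{245}$.

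Write $\pi_h=(s,\xi,w,\mu)$ and $u_\pi=(s',\xi',w',\mu')$. Let $\chi\in\mathbb R^{245}$ stack the following $224+10+8+2+1$ linear forms, where $i\in\mathbb I_{[1,8]}$:

$$\delta_i\mathbf 1\pm\psi_i(\pi_h,u_\pi),\quad s\mathbf 1-\xi,\quad\mu'-\delta_i,\quad s-w',\quad 2w-w',\quad\varepsilon(w'-b_h).\tag{8}$$

The dynamics are

$$\begin{aligned}
&b_0^+=u_b,\qquad b_j^+=b_{j-1}\ \ (1\le j<h),\qquad b_h^+=(\gamma/\varepsilon)\,b_{h-1},\\
&\pi_1^+=u_\pi,\qquad\pi_j^+=\pi_{j-1}\ \ (2\le j\le h),\\
&p^+=u_p,\qquad c^+=\chi-p,\\
&g_0^+=\tfrac19(8b_0+\varepsilon b_h),\qquad g_i^+=\tfrac19\big(b_0+\varepsilon(\delta_i-b_h)\big)\ \ (1\le i\le8).
\end{aligned}\tag{9}$$

Every admissible trajectory has $p,c\ge0$ and hence $\chi\ge0$ at all times. In particular, $\delta_i\ge\Delta_i(\pi_h,u_\pi)\geq0$. For the box, we also have $\delta_i\le\mu'\le1$, since $\mu'$ is a component of the next state. We say that *the gate is open at time $t$* if $\min_i\delta_i(t)<w'(t)$.

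*Step 2: Controllability and data.* It follows from (9) that $A^{h+2}=0$. By the Hautus test, controllability is thus equivalent to surjectivity of $(x,u)\mapsto x^+$. To reach a given $x^+$, first match $b^+$, $\pi^+$ and $p^+$ by choosing $u_b,b_0,\dots,b_{h-1}$, then $u_\pi,\pi_1,\dots,\pi_{h-1}$, and then $u_p$. Next, match $g_0^+$ by choosing $b_h$, match $g_1^+,\dots,g_8^+$ by choosing $\delta$, and match $c^+$ by choosing $p$.

Now consider the constant input

$$u_b=\frac{\varepsilon}{2\gamma},\quad u_\pi=(2,\mathbf 1,1,\bar\delta+1),\quad\delta=\bar\delta\,\mathbf 1,\quad u_p=\frac\varepsilon4\mathbf 1,$$

where $\bar\delta=1+\max_i\Delta_i(u_\pi,u_\pi)$. This is well defined because $\Delta_i$ does not depend on the last component of its arguments. At the corresponding equilibrium, $b_h=1/2$ and $\chi\ge(\varepsilon/2)\mathbf 1$, so all states are positive. After scaling, we have a rational equilibrium $(x^*,u^*)$ with $x^*\in(0,1)^n$.

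Take a finite rational input $\tilde u$ that is persistently exciting of order $L+n$, and apply $u^*+\eta\tilde u$ from $x^*$. For small $\eta>0$, the states stay in $(0,1)^n$. Some maximal minor of the input Hankel matrix is a nonzero polynomial in $\eta$, so excitation fails for only finitely many $\eta$. A suitable rational $\eta$ can be found by search.

*Step 3: For a mortal machine, the gate cannot stay open.* We claim that there is a $\tau_*\ge1$ such that no admissible trajectory has the gate open at all of the times $t,t+h,\dots,t+(\tau_*-1)h$, for any $t$.

Suppose that it is open at $\tau$ such times, and write $\pi^k=\pi_h(t+kh)=(s_k,\xi_k,w_k,\mu_k)$. By (9), $u_\pi(t+kh)=\pi^{k+1}$. For each $k<\tau$, the inequality $\chi\ge0$ and the open gate give an index $i_k$ with

$$\Delta_{i_k}(\pi^k,\pi^{k+1})<w_{k+1}\le\min\{s_k,2w_k\},\qquad0\le\xi_k\le s_k\mathbf 1.$$

Hence $s_k>0$, $s_{k+1}\ge5s_k-w_{k+1}\ge4s_k$, and $w_{k+1}/s_k\le2^{-k}$ by induction.

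Put $\zeta_k=\xi_k/s_k\in[0,1]^{10}$ and $r_k=s_{k+1}/(5s_k)$. For $k+1<\tau$, dividing $\psi_{i_k}$ by $s_k$ gives

$$|r_k-1|\le2^{-k},\qquad|\varphi_{i_k}(\zeta_k,r_k\zeta_{k+1})|_\infty\le2^{-k}.$$

The entries of $G_{i_k}$ lie in $[-1,1]$, so $|\varphi_{i_k}(\zeta_k,\zeta_{k+1})|_\infty\le11\cdot2^{-k}$.

If $\tau$ could be arbitrarily large, we could discard the first half of each such sequence and pass to a diagonal subsequence along which all $\zeta_k$ and $i_k$ converge. The limit would be an infinite path, contradicting Lemma 2.

*Step 4: Structure of the window problem.* In Steps 4 and 5, $M\ge1$ and the weights in (4) are arbitrary, and $v=0$. Split $\mathbb R^n$ into coordinate subspaces, called layers:

$$E_0:\ b_0,\qquad E_j:\ (b_j,\pi_j)\ \ (1\le j<h),\qquad E_h:\ (b_h,\pi_h,p),\qquad E_{h+1}:\ (g,c).$$

Let $z_j$ be the component of $z$ in $E_j$, and set $E_j=\{0\}$ for $j>h+1$. By (9), $A^kE_j\subseteq E_{j+k}$, with one exception: $Az_0$ also has entries in the coordinates $g$.

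If $z$ has the entries $a_0$ and $a_h$ in the coordinates $b_0$ and $b_h$, then

$$(Az_0)^\top(Az_h)=\tfrac1{81}\big(8a_0\cdot\varepsilon a_h-8\cdot a_0\,\varepsilon a_h\big)=0.$$

This cancellation is the purpose of $g_0$. For each $k$, the vectors $A^kz_j$ are therefore mutually orthogonal, and

$$J(z)=\sum_{j=0}^{h+1}\Big(\rho|z_j-d_j|^2+\sum_{k=0}^M\omega_{M-k}|A^kz_j|^2\Big).\tag{10}$$

Let $z$ be the minimizer for the window starting at $t$, and suppose that $d_0=0$. We claim:

- **(a)** If $z_j\ne0$ and $1\le j<h$, then $d_j\ne0$.
- **(b)** If $z_0\ne0$ or $z_h\ne0$, then $d_h\ne0$.
- **(c)** If $z_0\ne0$, then the gate is open at time $t$.

By (10), removing a nonzero component $z_j$ with $d_j=0$ strictly lowers the cost. It therefore suffices to show that the relevant removal preserves feasibility.

For (a), remove $z_j$. For (b), remove $z_0$ and $z_h$ together. In both cases, every coordinate of $x(t+k)+A^kz$ either keeps its value or takes the true value. Since $\mathcal X$ is a product of intervals, feasibility is preserved.

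For (c), suppose that the gate is closed, and remove $z_0$ only. The same argument covers all coordinates except $g$ at time $t+1$. Let $\bar b_h\ge0$ and $\bar p\ge0$ be the estimated values of $b_h$ and of the last entry of $p$ at time $t$. The constraint on the last entry of $c$ at time $t+1$ reads $\varepsilon(w'(t)-\bar b_h)-\bar p\ge0$. Hence $\bar b_h\le w'(t)\le\delta_i(t)$ for all $i$. After the removal, the coordinates in question are

$$\tfrac19\big(8b_0(t)+\varepsilon\bar b_h\big)\quad\text{and}\quad\tfrac19\big(b_0(t)+\varepsilon(\delta_i(t)-\bar b_h)\big),$$

which are nonnegative. For the box they are also at most one, since $b_0(t),\bar b_h,\delta_i(t)\in[0,1]$. This proves (c).

*Step 5: Proof of statement 1.* Let $S=(\tau_*+1)h+2$. Consider the windows starting at $t+\nu M$, $\nu\in\mathbb I_{[0,S-1]}$, with prior errors $d^\nu$ and minimizers $z^\nu$, so that $d^{\nu+1}=A^Mz^\nu$.

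For $\nu\ge1$ we have $d_0^\nu=0$. Moreover, for $1\le j\le h$, $d_j^\nu\ne0$ requires $j\ge M$ and $z^{\nu-1}_{j-M}\ne0$. Together with (a) and (b), this gives, for $\nu\ge1$,

$$\begin{aligned}z_j^\nu\ne0,\ 1\le j\le h\quad&\Longrightarrow\quad j\ge M\ \text{ and }\ z_{j-M}^{\nu-1}\ne0,\\z_0^\nu\ne0\quad&\Longrightarrow\quad h\ge M\ \text{ and }\ z_{h-M}^{\nu-1}\ne0.\end{aligned}\tag{11}$$

Suppose that $d^S\ne0$. As $AE_{h+1}=\{0\}$, we have $z_j^{S-1}\ne0$ for some $j\le h$. Follow (11) backwards in $\nu$. The layer index never becomes negative, so it reaches $0$ within $h$ windows. It then runs through $h-M,h-2M,\dots$ and must reach $0$ again. Thus $M$ divides $h$, and the index returns to $0$ every $h/M$ windows, that is, every $h$ time steps.

By the choice of $S$, at least $\tau_*$ of these visits have $\nu\ge1$. By (c), the gate is open at each of them, which contradicts Step 3. Hence the scheme is deadbeat, and it is RGES by Lemma 1.

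*Step 6: Proof of statements 2 and 3.* Let $M=h$, use the given weights, and first take $\mathcal X=[0,\infty)^n$. Let $(\zeta_k)$ be a path with $\tau$ steps, where $\tau=\infty$ is allowed. Define

$$\pi^k=(5^k,\,5^k\zeta_k,\,2^{k-1},\,\mu_k)\ \text{ for }k\le\tau,\qquad\pi^k=(0,0,0,\mu_k)\ \text{ for }k>\tau,$$

with $\mu_0=0$ and $\mu_{k+1}=\max_i\Delta_i(\pi^k,\pi^{k+1})$. Start from $\pi_1=\dots=\pi_h=\pi^0$, with all other states zero. For $kh\le t<(k+1)h$, apply

$$u_\pi=\pi^{k+1},\qquad\delta_i=\Delta_i(\pi^k,\pi^{k+1}),\qquad u_b=0,\qquad u_p=0.$$

On this interval, $\pi_h=\pi^k$. All $b_j$ and $p$ stay zero, and all forms in (8) are nonnegative. The trajectory is therefore admissible. For each $k<\tau$, there is an index $i$ with $\delta_i(kh)=0$, and hence $g_i(kh+1)=0$.

Let $\mathbf b$ be the unit vector of the coordinate $b_h$. Consider the noise-free window starting at $kh$, $k<\tau$, with prior error $d\in\beta\mathbf b+E_{h+1}$, where $0<\beta\le2^k$. The layer $E_{h+1}$ decouples in the cost and in the constraints, and it does not affect $A^hz$. We can ignore it.

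Let $a_0,a_h,a_p$ be the entries of $z$ in the coordinates $b_0$, $b_h$ and the last coordinate of $p$. By (9) and (10), the cost has no cross terms between these three entries and the others. Its part that involves them is

$$K_0a_0^2+\rho(a_h-\beta)^2+\big(\omega_h+\tfrac19\omega_{h-1}\varepsilon^2\big)a_h^2+\bar\rho\,a_p^2+\omega_{h-1}(\varepsilon a_h+a_p)^2,\tag{12}$$

where

$$K_0=\rho+\sum_{j=1}^h\omega_j+\tfrac89\omega_{h-1}+\omega_0\gamma^2/\varepsilon^2.$$

We first keep only two constraints: $a_0\ge\varepsilon a_h$, which comes from $g_i(kh+1)=0$, and $a_p\ge0$, which comes from $p(kh)=0$. The remaining entries of the relaxed minimizer in $E_0,\dots,E_h$ are then zero. On the line $(a_0,a_h,a_p)=(\varepsilon a,a,0)$, expression (12) equals

$$(\bar\rho+\omega_0\gamma^2+\varepsilon^2\Theta)\,a^2-2\rho\beta a+\rho\beta^2.$$

By (7), it is minimal at $a=\kappa\beta/\gamma$. This point satisfies the Karush–Kuhn–Tucker conditions with the nonnegative multipliers $2K_0\varepsilon a$ and $2\omega_{h-1}\varepsilon a$. It thus solves the relaxed problem.

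The point is also feasible for (4). The errors in the coordinates $b_j$ and $g_0$ are nonnegative, and those in $g_1,\dots,g_8$ vanish. The only other affected coordinate is the last entry of $c$ at time $kh+1$. Its estimate is $\varepsilon(2^k-a)$, which is nonnegative because $\kappa<2\le\gamma$ gives $a<\beta$. So the point solves (4), and

$$e((k+1)h)\in\gamma a\,\mathbf b+E_{h+1}=\kappa\beta\,\mathbf b+E_{h+1}.$$

Start with $e_0=\mathbf b$. Since $\kappa^k\le2^k$, induction gives

$$|e(kh)|\ge\kappa^k\qquad\text{for all finite }k\text{ with }1\le k\le\tau.\tag{13}$$

For finite $\tau$, this shows $c_1\ge\kappa^\tau$. If $\omega_h>0$, take instead $e_0=0$, $v(0)=(\rho/\omega_h)\mathbf b$ and $v(t)=0$ for $t>0$. This changes the cost of the first window only by a constant, so (13) still holds. Hence $c_2\ge\omega_h\kappa^\tau/\rho$. For $\tau=\infty$, (13) shows that the error is unbounded.

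Finally, let $\mathcal X=[0,1]^n$ and let $\tau$ be finite. The true trajectory above is eventually zero. Multiply $x$, $u$, $e_0$ and $v$ by a small positive constant, so that the true trajectory and the optimal trajectories of the $\tau$ windows lie in the box. These remain optimal for the box, and the bounds on $c_1$ and $c_2$ are unchanged. An immortal machine has runs of every length, so RGES fails for both sets. ∎

Theorems 1 and 3, with $h=L-1$, give the counterpart of Theorem 2.

**Corollary 1** *(Undecidability above the threshold).* Let Assumption 1 hold. Fix $L\ge2$ and rational weights with $\rho^2>4\omega_0(\rho+\omega_{L-1})$. Let $n=14L+486$, and fix $\mathcal X=[0,\infty)^n$ or $\mathcal X=[0,1]^n$. Then no algorithm decides from a rational offline record whether the scheme is RGES. For the scheme of [2], this applies to every rational $\rho>2+2\sqrt2$.

The next corollary addresses the three quantities in [2, Thm. 2]: the horizon, the prior weight and the gains.

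**Corollary 2** *(Limits of computable guarantees).* Let Assumption 1 hold, $\omega_j=1$ and $h\ge1$, and let $\rho_0>2+2\sqrt2$ be rational. Let $\mathcal S$ be the family of pairs $(A,B)$ that Theorem 3 produces for $\rho=\rho_0$, with either constraint set. Consider algorithms that receive $(A,B)$ and halt on every member of $\mathcal S$.

1. For $\rho=\rho_0$, the proof of [2, Thm. 2] certifies RGES on $\mathcal S$ for all $L\ge h+3$. Suppose an algorithm always returns a $T$ such that all $L\ge T$ give RGES. Then it returns $T\ge h+2$ for some member for which $T=2$ is correct.
2. For $L=h+1$, suppose an algorithm always returns a rational $\rho_{\max}$ such that all $\rho<\rho_{\max}$ give RGES. Then it returns $\rho_{\max}\le\rho_0$ for some member for which every $\rho>0$ gives RGES.
3. For $L=h+1$ and $\rho=\rho_0$, no algorithm returns a number that is a valid $c_2$ in (3) whenever the scheme is RGES. The same holds for $c_1$.

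**Proof:** The proof in [2] uses the constants $c_\beta,\lambda_\beta,c_{\gamma_d}$ of the detectability estimate [2, Def. 2]. For $P=R=I$ and any $\lambda\in(0,1)$, it requires

$$2c_{\gamma_d}\sqrt{2\rho}\le\lambda\qquad\text{and}\qquad L\ge1+\frac{\ln(2\sqrt2\,c_\beta/\lambda)}{\ln(1/\lambda_\beta)}.$$

Since $A^{h+2}=0$, the detectability estimate holds with any $c_{\gamma_d}>0$, any $\lambda_\beta\in(0,1)$, and $c_\beta=\lambda_\beta^{-(h+1)}\max_k\|A^k\|$. For small $\lambda_\beta$, the requirement on $L$ is met by all $L\ge h+3$.

For an immortal machine, Theorem 3 forces a correct algorithm to return $T\ge h+2$ in statement 1 and $\rho_{\max}\le\rho_0$ in statement 2. If it never did so for a mortal machine, it would decide mortality. For a mortal machine, all horizons and weights give RGES. This proves statements 1 and 2.

For statement 3, compute a $\tau\geq1$ such that $\kappa^\tau/\rho_0$ exceeds the returned number. By Theorem 3, the machine is mortal if and only if it has no run of $\tau$ steps. Such a run scans at most $\tau$ cells, so its existence can be checked in finite time. This contradicts Theorem 1. ∎

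**Remark 1.** The difficulty is caused by the constraints. For the systems (9), the estimator $\hat x=\tilde y$ has noise gain one. The scheme with $\mathcal X=\mathbb R^n$ is deadbeat for every machine, because the removal of $z_0$ in Step 4 is then always feasible. Moreover, the entries of $A$ and $B$ are bounded independently of the machine, so all members of $\mathcal S$ share the same detectability constants.

**Remark 2.** Corollary 1 also covers the discounted cost of [7], provided that there is no process disturbance and the weighting matrices are rational multiples of the identity. With a rational discount factor $\eta$, that cost has $\omega_0=0$ and $\omega_j$ proportional to $\eta^{j-1}$ for $j\geq1$, so (6) holds for every positive prior weight. Its different prior weights in the shorter initial windows affect only the constant in Lemma 1. The conditions of [7] remain sufficient, but for these constraint sets they cannot be replaced by a decidable condition that is also necessary.

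**Remark 3.** The result has the following restrictions. The construction uses that (2) treats the input as exact and estimates no process noise. The dimension grows with the horizon. On the orthant, the error diverges along a trajectory that is itself unbounded. On the box, we show that the amplification of the initial error is unbounded, not that the error fails to converge. We do not treat equality in (5), which does not occur for unit weights $\omega_j$ and rational $\rho$.

## IV. NUMERICAL EXAMPLE

We evaluate the bounds for $L=2$ and $\omega_j=1$, with the exact initial estimate $\hat x_0=x(0)$.

For $\rho=4$, the optimality condition used in Theorem 2, now with noise, reads

$$5|z|^2+|Az|^2\le\big(4|d|+|v(t)|\big)|z|+|v(t+1)|\,|Az|.$$

It implies $|Az|\le|v(t+1)|+(4|d|+|v(t)|)/\sqrt{20}$. Iterating gives $|e(t)|\le12\,\|v\|_{[0,t]}$. This bound holds for every system satisfying Assumption 1 and every closed convex constraint set.

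For $\rho=10$, Step 1 gives $\theta=0.44$, $\gamma=2.2$ and $\Theta=13$. With $\varepsilon=1/2$, we obtain $\kappa=22/19.09\approx1.152$. The system has $514$ states, and all entries of $A$ and $B$ lie in $[-5,5]$.

Take the machine with states $0,\dots,200$ that moves right and increments its state whatever it reads, and halts in state $200$. It is mortal, so the scheme is deadbeat and RGES. Nevertheless, along a suitable admissible trajectory, a single noisy sample is amplified by a factor of at least $\kappa^{200}/10>10^{11}$. By Corollary 2, the amplification for other mortal machines exceeds any computable bound, with the same dimension and the same bound on the entries.

## V. CONCLUSION

We studied the data-based MHE scheme of [2] for fully measured linear systems without process noise and with identity weighting matrices. Below the prior weight $2+2\sqrt2$, it is RGES for all horizons $L\ge2$ and all closed convex constraints. At every rational weight above this value, RGES is undecidable for each such horizon under nonnegativity or box constraints, and the gains of the stable instances have no computable bound. Some conservatism in computable stability conditions for this scheme is therefore unavoidable. It remains open in which smallest dimension this occurs, and whether it persists when process noise is estimated in every state.
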